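# No-Regret Learning that Brings Gradient Ascent to Nash Equilibrium in Every Two-Player Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A multiagent learner should be safe against arbitrary opponents and should settle down against other learners. Bowling proved that GIGA-WoLF does both in a small class of games: its regret is $O(\sqrt T)$, and in two-player, two-action games it converges to a Nash equilibrium against projected gradient ascent (GIGA). We remove the restriction to two actions and lower the regret bound. Our first algorithm has expected regret at most $(2+o(1))\sqrt{T\ln m}$ with $m$ actions. Against unmodified GIGA, in every two-player game, both strategies are almost surely equal to a fixed Nash equilibrium after finitely many rounds. The game may be general-sum or degenerate, and the algorithm observes only its own reward vectors. Our second algorithm is deterministic, has regret at most $2\sqrt{T\ln m}+\sqrt T$ on every reward sequence, and does not need to know the opponent's step sizes. In every nondegenerate game it converges against GIGA at the rate $e^{-\Omega(\sqrt t)}$. Convergence in all games cannot be extended to three players.

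## 1 Introduction

An agent can choose its own learning rule, but usually not the rules of the other agents. A regret bound respects this limitation, since it holds whatever the others do. Most convergence theorems do not, since they prescribe an algorithm to every player.

Bowling (2005) gave an early exception. Two GIGA learners can circle an equilibrium forever. He showed that in two-action games it is enough for one of them to switch to GIGA-WoLF. The strategies of both players then converge to a Nash equilibrium, and the player who switched still has no-regret.

Later work has extended this one-sided guarantee to zero-sum games with a known matrix (Dinh et al., 2020). Without a regret bound, it has also been extended to neighborhoods of certain completely mixed equilibria, using dynamics designed for the game (Toonsi & Shamma, 2023). To our knowledge, no earlier result gives one-sided global convergence with no-regret in general-sum games of arbitrary size, even when the learner knows the game.

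We prove such a result for a learner that knows neither reward matrix and never observes the opponent's strategy. Table 1 compares our two algorithms with GIGA-WoLF.

Table 1: Guarantees for rewards in $[-1,1]$ and a GIGA opponent with steps of order $1/\sqrt t$. The regret bounds hold against all opponents.

| Algorithm | Games | Opponent's steps | Convergence to equilibrium | Regret bound |
|---|---|---|---|---|
| GIGA-WoLF | $2\times2$ | continuous-time limit | asymptotic | $2\sqrt T+m(2\sqrt T-1)$ |
| Reset-and-Steer | all $m\times n$ | known up to a constant factor | exact in finite time, almost surely | $(2+o(1))\sqrt{T\ln m}$ in expectation |
| Save-and-Steer | nondegenerate $m\times n$ | unknown | distance $e^{-\Omega(\sqrt t)}$ | $2\sqrt{T\ln m}+\sqrt T$ |

These results establish what a single learner can enforce. Both algorithms search exhaustively, and we do not claim that they are efficient.

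Section 2 fixes the model and reviews earlier work. Section 3 describes the algorithms, and Section 4 proves their guarantees. Section 5 works through examples and states the limits of the results.

## 2 Online Learning in Games

A two-player game is a pair of matrices $A\in[-1,1]^{m\times n}$ and $B\in\mathbb R^{m\times n}$, with $m\ge2$. In round $t$ the learner chooses $x_t$ in the simplex $\Delta_m$ and the opponent chooses $y_t\in\Delta_n$. Their reward vectors are $r_t=Ay_t$ and $B^\top x_t$. As in Bowling's convergence theorem, these are exact expected rewards. The learner observes $r_t$ after choosing $x_t$. It is not told $A$, $B$, $n$ or $y_t$.

We write $1_i$ for a pure strategy and $\Delta(J)$ for the face of strategies supported in $J$. Euclidean projection onto the simplex is $P$, and onto $\Delta(J)$ it is $P_J$. Unmarked norms are Euclidean. The *gap* of a strategy $x$ at a reward vector $r$ is
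$$g(x,r)=\max_i r_i-r\cdot x .$$
Thus $(x,y)$ is a Nash equilibrium exactly when $g(x,Ay)=g(y,B^\top x)=0$.

A game is *nondegenerate* if no mixed strategy has more pure best responses than the size of its support. Almost all games are nondegenerate (von Stengel, 2002).

### 2.1 Evaluation Criteria

The first criterion is convergence of the strategies actually played: $(x_t,y_t)$ should tend to a single Nash equilibrium.

The second is regret,
$$\mathcal R_T=\max_i\sum_{t=1}^T r_t\cdot(1_i-x_t).$$
For this criterion the vectors $r_t\in[-1,1]^m$ are arbitrary and may depend on the history, so there may be any number of opponents.

We use one standard regret bound. The Hedge algorithm plays
$$z_{t,i}\propto\exp\Big(\beta_t\sum_{\tau<t}r_{\tau,i}\Big),\qquad \beta_t=\sqrt{(\ln m)/t}.$$
Its regret is at most $2\sqrt{T\ln m}$ for every $T$ and every sequence in $[-1,1]^m$ (Chernov & Zhdanov, 2010; Bubeck, 2011; both state the bound for losses in $[0,1]$). The order $\sqrt{T\ln m}$ is optimal (Cesa-Bianchi & Lugosi, 2006).

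### 2.2 Gradient Ascent Learning

An opponent following GIGA (Zinkevich, 2003) starts from any $y_1\in\Delta_n$ and updates by
$$y_{t+1}=P(y_t+\eta_tB^\top x_t).\tag{1}$$
The standard schedule is $\eta_t=1/\sqrt t$. An unknown constant factor in the schedule can be absorbed into $B$.

Singh, Kearns and Mansour (2000) showed that gradient ascent can cycle in two-action games. Variable learning rates (Bowling & Veloso, 2002; Bowling, 2005) and policy prediction (Zhang & Lesser, 2010) remove the cycles in those games.

In larger games, the strongest results prescribe the behavior of all players. Optimistic methods combine $O(\sqrt T)$ regret with convergence in variationally stable or monotone games (Hsieh et al., 2021; Cai & Zheng, 2023). Regret testing converges in self-play in generic games (Germano & Lugosi, 2007). Constant regret is now attainable in self-play in all finite games (Liu et al., 2026), although this implies only that empirical play approaches the coarse correlated equilibria.

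Three lines of work on a single controlling player are closest to ours.

- Dinh et al. (2020) make several no-regret opponents converge in a zero-sum game whose matrix the controller knows.
- Toonsi and Shamma (2023) give conditions under which one higher-order learner locally stabilizes an isolated, completely mixed equilibrium against gradient play. They also show that no fixed choice of their dynamics works in all games. Our algorithms switch among infinitely many rules and lie outside their class.
- Zhang, Du and Dong (2026) characterize when a player who knows the game can move a continuous-time regularized learner between any two interior strategies. They do not address convergence or regret.

A related literature steers learners toward Stackelberg outcomes (Deng et al., 2019; Zhang, Ma & Mazumdar, 2025). There the controlling player need not be playing a best response.

## 3 Reset-and-Steer and Save-and-Steer

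### 3.1 Reset-and-Steer

This algorithm is given a positive nonincreasing schedule $\eta_t\to0$ with $\sum_t\eta_t=\infty$. It has two parameters, a nonincreasing sequence $q_t\in(0,1]$ and a positive nondecreasing function $h$, such that
$$\sum_tq_t\eta_t=\infty,\qquad h(t)\,\eta_t\to\infty.\tag{2}$$
For $\eta_t=1/\sqrt t$, the *standard parameters* are $q_t=1/(6\sqrt t\,(1+\ln t))$ and any $h$ for which $h(t)/\sqrt t\to\infty$, however slowly.

The algorithm first draws $x^\circ$ uniformly from $\Delta_m$. It then performs experiments in stages $k=1,2,\dots$.

**Experiments.** The *mass* of an interval of rounds is the sum of $\eta_t$ over it. A *run of length* $\ell>0$ is the shortest interval that starts at the current round and has mass at least $\ell$. Write $|w|=\sum_iw_i$. For nonzero $w\in\mathbb R^m_+$ and $d\in\Delta_m$, the experiment $(w,d)$ in stage $k$ has three steps.

1. *Reset.* Play $x^\circ$ for a run of length $k$.
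2. *Steer.* Let $L$ be the mass of the next run of length $|w|$, and put $w'=w+(L-|w|)d$. Play $w'/L$ throughout that run.
3. *Hold.* Play $d$ up to and including the first round with $g(d,r_t)>0$, or forever if there is no such round.

The *record* of the experiment is $(w',r)$, where $r$ is the reward vector in the first round of the hold.

**Waiting.** Suppose an experiment is pending at round $s$. Its first two steps would occupy a known interval $[s,s']$, which we call a *slot*. Let $N$ be the number of rounds spent resetting and steering so far. If
$$N+t-s+1\le h(t)\quad\text{for all }t\in[s,s'],\tag{3}$$
the experiment starts with probability $q_{s'}$. If it does not start, the learner plays Hedge throughout the slot and tries again at round $s'+1$. One copy of Hedge is used for all waiting rounds, and it sees only those rounds.

**Stages.** The algorithm keeps a list of rays, initially empty. Stage $k$ has three parts.

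1. *Probe.* Perform the experiment $(w,d)$ for each $w\in\{1/k,2/k,\dots,k\}^m$, with $d$ uniform.
2. *Fit.* For every $m+1$ of these records whose points $w'$ are affinely independent, form the affine map $\mathbb R^m\to\mathbb R^m$ that interpolates them. Let $\mathcal F_k$ be the set of coordinate functions of these maps. Partition $\mathbb R_+^m$ into *cells* according to the signs ($-$, $0$ or $+$) of all coordinates $w_i$ and all differences of two functions in $\mathcal F_k$. From each unbounded cell choose a ray $\{w_0+\lambda d:\lambda\ge0\}$ with $d\in\Delta_m$, and add it to the list.
3. *Test.* Perform the experiment $(w_0+kd,d)$ for every ray on the list, including those from earlier stages.

The required rays exist. The closure of an unbounded cell is a polyhedron in $\mathbb R^m_+$ with a nonzero recession direction, and moving in that direction preserves all the equalities and strict inequalities that define the cell.

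### 3.2 Save-and-Steer

This algorithm runs Hedge in the background on all rounds, producing strategies $z_t$. It tracks its deficit relative to Hedge,
$$D_t=\sum_{\tau\le t}r_\tau\cdot(z_\tau-x_\tau).$$
One *safety rule* overrides everything else: if $D_{t-1}>\sqrt t-2$, then $x_t=z_t$.

A *controller* is a rational triple $(\hat x,K,\gamma)$, with $\hat x\in\Delta_m$, $K$ an $m\times m$ matrix, and $\gamma>0$. A *plan* is a finite nonempty list of controllers together with a positive integer $Q$. Fix a sequence of plans in which every plan occurs infinitely often. Stage $k$ has two phases.

**Save.** Put $g_t=g(z_t,r_{t-1})$, with $r_0=0$, and let $p_t$ be a pure best response to $r_{t-1}$. Play
$$x_t=z_t+\tfrac12g_t(p_t-z_t).\tag{4}$$
After at least one round, leave this phase at the start of the first round $s\ge k^6$ that is of one of two kinds:

- *rich:* $D_{s-1}\le-k\sqrt s$;
- *quiet:* $D_{s-1}\le\sqrt s/2$, the preceding $\lceil k\sqrt s\rceil$ rounds all followed (4), and their values $g_t$ sum to at most $\sqrt s/k^2$.

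**Steer.** From the $k$th plan, take a controller whose $\hat x$ is nearest to $z_s$. Starting from $u_s=\hat x$, play
$$x_t=u_t-\gamma Kr_{t-1},\qquad u_{t+1}=u_t-\frac{\gamma^3}{\sqrt t}Kr_{t-1}.\tag{5}$$
The stage ends before round $t$ if this $x_t$ is outside $\Delta_m$ or the safety rule applies. It ends after round $t$ if the following test fails:
$$g(x_t,r_t)+\|x_t-x_{t-1}\|\le Q\,e^{-(\sqrt t-\sqrt s)/Q}.\tag{6}$$

### 3.3 Origins of the Ideas

Keeping a candidate until it is refuted is the principle of hypothesis-testing dynamics (Foster & Young, 2003). The reset resembles a homing sequence (Rivest & Schapire, 1993), rare long experiments appear in Poland and Hutter (2005), and rays of complementary solutions go back to Lemke (1965).

Rule (5) is a proportional-integral controller. Searching a dense list of controllers is a classical method of adaptive control (Mårtensson, 1985). Paying for risky play out of earlier gains is the idea behind safe exploitation (Ganzfried & Sandholm, 2015).

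The comparison of $x_t$ with a no-regret anchor $z_t$ comes from GIGA-WoLF. The alternative between rich and quiet rounds follows Bowling's observation that non-convergence can yield negative regret. Anagnostides et al. (2022) proved an alternative of this kind for optimistic self-play.

## 4 Theoretical Analysis

We treat regret first.

**Theorem 1** *Against every opponent and for every $T$, the following bounds hold.*

*(a) Reset-and-Steer satisfies*
$$\mathbb E\,\mathcal R_T\le2\sqrt{T\ln m}+3\sum_{t\le T}q_t,$$
*and on every realization $\mathcal R_T\le2\sqrt{T\ln m}+3h(T)$.*

*(b) Save-and-Steer satisfies $\mathcal R_T\le2\sqrt{T\ln m}+\sqrt T$.*

**Proof.** (a) Let $N_T$ count the reset and steering rounds up to $T$, and fix a comparison action. The waiting rounds contribute at most $2\sqrt{T\ln m}$ to the regret. The reset and steering rounds contribute at most $2N_T$. A holding round contributes at most zero unless it ends the hold, in which case it contributes at most $2$. At most $N_T/2$ holds have begun. Hence
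$$\mathcal R_T\le2\sqrt{T\ln m}+3N_T.$$

Condition (3) gives $N_T\le h(T)$. Also, round $t$ lies in at most one slot $[s,s']$. Given the history before that slot, the experiment starts with probability at most $q_{s'}\le q_t$. Therefore $\mathbb EN_T\le\sum_{t\le T}q_t$.

(b) If the safety rule applies in round $t$, then $D_t=D_{t-1}$. Otherwise $D_t\le D_{t-1}+2\le\sqrt t$. So $D_T\le\sqrt T$ by induction, and $\mathcal R_T$ equals the regret of Hedge plus $D_T$. □

With the standard parameters, $3\sum_{t\le T}q_t$ is at most $\sqrt T$ and is $O(\sqrt T/\ln T)$. Since $2\sqrt{\ln m}\le m$, the expected bound in (a) and the bound in (b) are both smaller than Bowling's bound for every $m$ and $T$.

Both convergence proofs use the fact that, on a simplex, many GIGA steps against a constant strategy amount to one long step. We include a proof of this elementary property.

**Lemma 1** *Let $y\in\Delta_n$ and $v\in\mathbb R^n$, and let $J$ be the set of indices at which $v$ is largest.*

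*(a) $P(P(y+Lv)+L'v)=P(y+(L+L')v)$ for all $L,L'\ge0$.*

*(b) If $y\in\Delta(J)$, then $P(y+Lv)=y$ for all $L\ge0$.*

*(c) $P(z+Lv)=P_J(z)$ for all large $L$, uniformly over $z$ in any bounded subset of $\mathbb R^n$.*

**Proof.** We have $P(z)_j=(z_j-\theta(z))_+$, where $\theta(z)$ is the unique threshold that makes the coordinates sum to one. Explicitly,
$$\theta(z)=\max_{S\ne\emptyset}\frac{\sum_{j\in S}z_j-1}{|S|}.$$
So $\theta$ is convex and $\theta(y)=0$. The function $\psi_j(L)=y_j+Lv_j-\theta(y+Lv)$ is therefore concave with $\psi_j(0)\ge0$. Once it is negative, it keeps decreasing. Hence
$$\big(\psi_j(L)_++\psi_j(L+L')-\psi_j(L)\big)_+=\psi_j(L+L')_+.$$
The left side is the $j$th coordinate of $P(y+Lv)+L'v$, cut at a threshold that does not depend on $j$. The right sides sum to one. This proves (a).

Part (b) holds because $v\cdot(y'-y)\le0$ for all $y'\in\Delta_n$.

For (c), the bound $\theta(z+Lv)\ge\max_j(z_j+Lv_j)-1$ shows that the coordinates outside $J$ vanish for large $L$. On $\Delta(J)$, the squared distances to $z+Lv$ and to $z$ differ by a constant. □

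Projection is nonexpansive, so part (a) gives the following for any fixed $x\in\Delta_m$ and rounds $s\le t$, with $L=\sum_{s\le\tau<t}\eta_\tau$:
$$\|y_t-P(y_s+LB^\top x)\|\le\|B\|\sum_{s\le\tau<t}\eta_\tau\|x_\tau-x\|.\tag{7}$$

We can now prove the main result.

**Theorem 2** *Let $(A,B)$ be any two-player game. Suppose the opponent follows GIGA from any initial strategy, with a positive nonincreasing schedule $\eta_t\to0$ such that $\sum_t\eta_t=\infty$. Suppose the learner follows Reset-and-Steer for that schedule. Then almost surely there are a round $T_0$ and a Nash equilibrium $(x_*,y_*)$ such that*
$$(x_t,y_t)=(x_*,y_*)\quad\text{for all }t\ge T_0.$$

**Proof.** We show that an endless hold is an equilibrium, and then that some hold must be endless. For the second claim, the resets turn the opponent into a fixed piecewise affine function, the probes find its pieces, and a fixed-point argument shows that one of the listed rays leads to an equilibrium.

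**Step 1: Every wait ends, almost surely.** Fix a pending experiment. Each of its slots has mass at most $\bar L=k+|w|+2\eta_1$. For $t$ in a slot that starts at $s$, monotonicity of the schedule gives $t-s+1\le\bar L/\eta_t$. The count $N$ does not change during the wait, so by (2), condition (3) holds in all late slots.

If one slot ends at $s'$, the sum of $q_t\eta_t$ over the next slot is at most $\bar Lq_{s'}$. By (2), the starting probabilities $q_{s'}$ therefore have infinite sum, and the experiment almost surely starts.

Almost surely, $x^\circ$ also gives different payoffs to any two columns of $B$ that are different vectors. From now on we fix a realization with this property in which all waits end.

**Step 2: An endless hold is an equilibrium.** Suppose $d$ is held forever from round $s$. By Lemma 1(a) and (c), $y_t$ is eventually equal to a fixed best response $y_*$ to $d$. The hold continues, so $g(d,Ay_*)=0$. Thus $(d,y_*)$ is a Nash equilibrium.

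Assume from now on, for a contradiction, that every hold ends. Then every stage is completed.

**Step 3: All late resets end at the same point $y^\circ$.** Let $J^\circ$ be the set of pure best responses to $x^\circ$. The columns of $B$ indexed by $J^\circ$ are identical. By Lemma 1, every reset in a late enough stage ends in $\Delta(J^\circ)$. There are two cases.

*Case 1: the columns in $J^\circ$ are best responses to every row.* Then each point of $\Delta(J^\circ)$ is a best response to every $x$. By Lemma 1(b), the opponent never moves after it first reaches this face. Let $y^\circ$ be the point where it stops.

*Case 2: they are not best responses to some row $i$.* Consider the probe in stage $k$ with $w_i=k$ and all other coordinates $1/k$. For this probe, $w'-k1_i$ is bounded independently of $k$. When $k$ is large, Lemma 1(a) and (c) show that the steering run ends at a best response to row $i$. All coordinates in $J^\circ$ are then zero.

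Under (1), equal coordinates with identical columns stay equal forever. So every later reset ends at the uniform distribution on $J^\circ$, which we take as $y^\circ$.

**Step 4: The probes find all the affine pieces.** By Step 3 and Lemma 1(a), every record in a late stage has the form $(w',G(w'))$, where
$$G(w)=A\,P(y^\circ+B^\top w),\qquad w\in\mathbb R^m_+.$$
The function $G$ is continuous.

For nonempty $J\subseteq\{1,\dots,n\}$, let $U_J$ be the set of $w\ge0$ for which $z=y^\circ+B^\top w$ is at least $(\sum_{j\in J}z_j-1)/|J|$ on $J$ and at most that number off $J$. These closed polyhedra cover $\mathbb R^m_+$, and $G$ is affine on each. Those with nonempty interior already cover $\mathbb R_+^m$, because their union is closed and dense.

In each $U_J$ with nonempty interior, choose $m+1$ affinely independent interior points. As $k$ grows, the grid approximates these points arbitrarily well. Moreover, $\|w'-w\|$ is at most the last step size of the steering run, which tends to zero. So in a late stage, each such $U_J$ contains $m+1$ affinely independent recorded points.

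Fix such a stage $k$. Then for every $w\ge0$ and every $i$, there is a function $\varphi\in\mathcal F_k$ with $G_i(w)=\varphi(w)$.

**Step 5: A suitable ray is listed.** Define
$$\mathcal S=\{w\in\mathbb R^m_+:\ w_i>0\Rightarrow G_i(w)=\max_{i'}G_{i'}(w)\}.$$
For each $L>0$, the correspondence $x\mapsto\operatorname{argmax}_{x'\in\Delta_m}x'\cdot G(Lx)$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $x$, and then $Lx\in\mathcal S$. So $\mathcal S$ is unbounded.

We claim that $\mathcal S$ is a union of cells of stage $k$. On a cell $Z$, any two functions in $\mathcal F_k$ either agree everywhere or differ everywhere. For fixed $i$, the finitely many sets
$$\{w\in Z:G_i(w)=\varphi(w)\},\qquad\varphi\in\mathcal F_k,$$
are therefore pairwise equal or disjoint. They are closed in $Z$, and they cover $Z$ by Step 4. Since $Z$ is convex, it is connected, so one of these sets is all of $Z$.

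Thus each $G_i$ agrees on $Z$ with a single member of $\mathcal F_k$. The ordering of $G_1,\dots,G_m$, including ties, is then constant on $Z$. So is the support of $w$. This proves the claim.

There are finitely many cells, so $\mathcal S$ contains an unbounded one. The list therefore receives a ray $\{w_0+\lambda d:\lambda\ge0\}\subseteq\mathcal S$.

**Step 6: A late test of this ray holds forever.** In stage $k'\ge k$, the test of this ray has $w'=w_0+\lambda d$ for some $\lambda\ge k'$. The steering run leaves the opponent at
$$y_*=P\big(y^\circ+B^\top w_0+\lambda B^\top d\big).$$
For large $k'$, Lemma 1(c) shows that $y_*$ is a best response to $d$. By Lemma 1(b), the opponent stays at $y_*$ while $d$ is played.

The reward vector throughout the hold is then $G(w')$. Since $w'\in\mathcal S$ and the support of $d$ is contained in that of $w'$, we have $g(d,G(w'))=0$. The hold never ends, which is a contradiction. □

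Theorem 2 uses the schedule to land exactly on an equilibrium. In nondegenerate games, feedback can replace both this knowledge and the randomization.

**Theorem 3** *Let $(A,B)$ be nondegenerate. Suppose the opponent follows GIGA from any initial strategy, with any step sizes satisfying $c\le\eta_t\sqrt t\le C$ for unknown constants $0<c\le C$. If the learner follows Save-and-Steer, then there is a Nash equilibrium $(x_*,y_*)$ such that*
$$\|x_t-x_*\|+\|y_t-y_*\|=O(e^{-\mu\sqrt t})$$
*for some $\mu>0$. The constants depend on the game and the opponent.*

The proof uses one lemma for each phase. Both assume the hypotheses of Theorem 3, and implied constants may depend on $A$, $B$, $c$ and $C$.

**Lemma 2** *Every saving phase ends. If the saving phase of stage $k\ge2$ ends at a quiet round $s$, then $g(z_s,Ay_s)$ and $g(y_s,B^\top z_s)$ are both $O(1/k)$.*

**Proof.** Put $\delta_t=\|r_t-r_{t-1}\|_\infty$, which is $O(1/\sqrt t)$ by (1). In a round that follows (4),
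$$D_t-D_{t-1}\le-\tfrac12g_t(g_t-2\delta_t)\le-\tfrac14g_t^2+\delta_t^2.\tag{8}$$

Suppose the saving phase of a fixed stage $k$ never ends. Then $D_t\le O(\ln t)$, so eventually the safety rule is inactive and $D_{t-1}\le\sqrt t/2$. No late round is rich, so (8) gives $\sum_{t\le T}g_t^2=O(\sqrt T)$. By Cauchy–Schwarz, $\sum_{t\le2T}g_t=O(T^{3/4})$.

However, $[T,2T]$ contains $\Omega(\sqrt T)$ disjoint windows of the kind used in the definition of a quiet round. No late round is quiet, so the $g_t$ sum to more than $\sqrt T/k^2$ on each window. Their total is $\Omega(T)$, a contradiction.

For the second claim we first bound the motion of Hedge. Let $p$ be the softmax of a score vector. When the scores move with velocity $v$, the $\ell_1$ speed of $p$ is
$$\sum_ip_i|v_i-p\cdot v|\le2g(p,v),$$
and $p\cdot v$ is nondecreasing. One Hedge update first adds $\beta_tr_t$ to the scores and then lowers the rate from $\beta_t$ to $\beta_{t+1}$. At rate $\beta$, the gap of the softmax at the cumulative reward vector is at most $(\ln m)/\beta$. Integrating over the two moves gives
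$$\|z_{t+1}-z_t\|_1\le2\beta_t\,g(z_t,r_t)+2\ln m\,\ln\frac{\beta_t}{\beta_{t+1}}\le2\beta_t(g_t+2\delta_t)+\frac{\ln m}t.\tag{9}$$

Let $W=\{s',\dots,s-1\}$ be the window before the quiet round $s$. Since $s\ge k^6$, we have $s'\ge s/2$. By (9), the total motion of $z_t$ over $W$ is $O(k^{-2}+k/\sqrt s)=O(k^{-2})$. The mass $L$ of $W$ lies between $ck$ and $O(k)$, and $\|x_t-z_t\|\le g_t$. Hence
$$\sum_{t\in W}\eta_t\|x_t-z_s\|=O(1/k).$$

By (7), $y_s$ is within $O(1/k)$ of $\tilde y=P(y_{s'}+LB^\top z_s)$. The optimality condition for this projection gives, for all $y\in\Delta_n$,
$$L\,(B^\top z_s)\cdot(y-\tilde y)\le(\tilde y-y_{s'})\cdot(y-\tilde y)\le2.$$
Thus $g(y_s,B^\top z_s)=O(1/k)$.

Finally, one of the last $\lceil\sqrt s/k\rceil$ rounds of $W$ has $g_t\le1/k$. For that round, $\|r_s-r_{t-1}\|$ and $\|z_s-z_t\|$ are $O(1/k)$. So $g(z_s,r_s)=O(1/k)$. □

We next recall what nondegeneracy gives. Let $(x_*,y_*)$ be an equilibrium with supports $I$ and $J$. Counting pure best responses shows that $|I|=|J|$ and that the best-response sets are exactly $I$ and $J$.

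Let $V_I$ be the space of vectors supported in $I$ whose coordinates sum to zero, and let $\Pi_I$ be the orthogonal projection onto it. Define $V_J$ and $\Pi_J$ in the same way. Then $\Pi_IAy_*=0$ and $\Pi_JB^\top x_*=0$, and the maps
$$M=\Pi_JB^\top:V_I\to V_J,\qquad M'=\Pi_IA:V_J\to V_I$$
are invertible. Indeed, moving $y_*$ along a nonzero kernel vector of $M'$ would keep the rows in $I$ optimal until a coordinate vanished or another row tied with them. Either event contradicts nondegeneracy, and the same argument applies to $M$.

An equilibrium is therefore determined by its supports, and hence by $x_*$ alone. In particular, there are finitely many equilibria.

**Lemma 3** *For each equilibrium $(x_*,y_*)$ there are rational $K$ and $\gamma>0$, and positive constants $\rho$, $H$ and $s_0$, with the following property. Start rule (5), without stopping tests, at any round $s\ge s_0$, from any $y_s$ and any $\hat x\in\Delta(I)$ with $\|\hat x-x_*\|\le\rho$. Then for all $t\ge s$ we have $x_t\in\Delta(I)$ and*
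$$\|x_t-x_*\|+\|y_t-y_*\|\le He^{-\gamma^2(\sqrt t-\sqrt s)}.\tag{10}$$
*Moreover,*
$$\sum_{t\ge s}g(x_t,r_t)\le H\varepsilon\sqrt s,\quad\text{where }\ \varepsilon=\|\hat x-x_*\|+\|y_s-y_*\|+\frac1{\sqrt s}.\tag{11}$$

**Proof.** We show that the opponent first enters $\Delta(J)$, and that a potential function then contracts.

Put $K_*=M^{-1}(M')^{-1}\Pi_I$. Since $\Pi_I$ is rational, for any $\zeta\in(0,1]$ there is a rational $K=\Pi_IK\Pi_I$ with $\|K-K_*\|\le\zeta$. We will choose $\gamma$ small first, and then $\rho$, $\zeta$ and $1/s_0$ small. Implied constants may depend on $\gamma$, but not on $\zeta$, $s$, $\hat x$ or $y_s$.

Define
$$e_t=y_t-y_*,\quad\hat e_t=MKr_{t-1},\quad f_t=\frac{M(u_t-x_*)}\gamma,\quad a_t=\frac{\gamma^2}{\sqrt t},\quad b_t=\gamma\eta_t.$$
Rule (5) becomes
$$M(x_t-x_*)=\gamma(f_t-\hat e_t),\qquad f_{t+1}=f_t-a_t\hat e_t.\tag{12}$$
We have $\|\hat e_t\|\le c_1$ for a constant $c_1$ independent of $\gamma$ and $\zeta$. Let $\kappa=\frac18\min_{j\in J}y_{*,j}$, and define the potential
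$$\Phi_t=\|f_t\|+\kappa\|e_t-f_t\|.$$

**Entering the face.** Suppose $\|f_t\|\le1$. By (12), $\|x_t-x_*\|\le\gamma\|M^{-1}\|(1+c_1)$. For small $\gamma$, it follows that $x_t\in\Delta(I)$. It also follows that $B^\top x_t$ is at least $\alpha+\sigma$ on $J$ and at most $\alpha-\sigma$ off $J$, where $\alpha$ and $\sigma>0$ depend only on the equilibrium.

Consider the projection threshold in (1). If it is at most $\eta_t\alpha$, every coordinate in $J$ gains at least $\sigma\eta_t$. Otherwise, every coordinate outside $J$ loses at least $\sigma\eta_t$ or becomes zero. In both cases, the probability $\omega_t$ that $y_t$ places outside $J$ satisfies
$$\omega_{t+1}\le(\omega_t-\sigma\eta_t)_+.\tag{13}$$

Let $s_1\ge s$ be the first round with $\sigma\sum_{s\le t<s_1}\eta_t\ge\omega_s$, and put $s_2=s_1+2$. Then
$$\sum_{s\le t<s_2}\eta_t\le\Lambda:=\frac{\omega_s}\sigma+\frac{3C}{\sqrt s},$$
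where $\Lambda\le1/\sigma+3C$ and $\Lambda=O(\varepsilon)$.

Up to round $s_2$, the vector $f_t$ moves by at most $c_1\gamma^2\Lambda/c$, which is at most $\kappa$ for small $\gamma$. Choose $\rho$ so that $\|f_s\|\le\kappa$. Then $\|f_t\|\le2\kappa$ through round $s_2$, and (13) gives $y_t\in\Delta(J)$ for $s_1\le t\le s_2$. Over the rounds from $s$ to $s_2$, the strategy $y_t$ moves by $O(\Lambda)$. Writing $E=\max_{s_1\le t\le s_2}\Phi_t$, we obtain
$$E\le4\kappa,\qquad E=O(\varepsilon),\qquad\sqrt{s_2}-\sqrt s\le\frac\Lambda{2c},\qquad s_2-s=O(\varepsilon\sqrt s).\tag{14}$$

**Contraction.** Put $E_t=E$ for $s_1\le t\le s_2$, and $E_{t+1}=(1-a_t/2)E_t$ for $t\ge s_2$. We prove by induction that $\Phi_t\le E_t$. Suppose this holds from $s_1$ through some $t\ge s_2$.

For $s_1\le\tau\le t$ we have $\|f_\tau\|\le4\kappa$, so (13) keeps the opponent in $\Delta(J)$. Components orthogonal to $V_J$ do not affect $P_J$, so (12) gives
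$$y_{\tau+1}=P_J\big(y_\tau+b_\tau(f_\tau-\hat e_\tau)\big).\tag{15}$$

We have $KAy_*=0$, and $MK_*A$ is the identity on $V_J$. Hence $\|\hat e_\tau-e_{\tau-1}\|=O(\zeta\|e_{\tau-1}\|)$ for $\tau=t-1$ and $\tau=t$. Also $\|e_\tau\|\le\Phi_\tau/\kappa$, and $E_{t-2}\le2E_t$ for small $\gamma$. Applying (15) at $\tau=t-1$ now gives $\|e_t-e_{t-1}\|=O(E_t/\sqrt s)$. So the error $\xi_t=\hat e_t-e_t$ satisfies
$$\|\xi_t\|\le\nu E_t,\qquad\nu=O(\zeta+1/\sqrt{s_0}).$$

Write $F=\|f_t\|$ and $X=\|e_t-f_t\|$, and drop the index on $a_t$ and $b_t$. For small $\gamma$, both $a$ and $b$ are at most one. The point $y_*+f_t$ lies in $\Delta(J)$, so (15) and nonexpansiveness give $\|e_{t+1}-f_t\|\le(1-b)X+b\|\xi_t\|$. Together with (12), this yields
$$\begin{aligned}
\|f_{t+1}\|&\le(1-a)F+aX+a\|\xi_t\|,\\
\|e_{t+1}-f_{t+1}\|&\le(1-b)X+b\|\xi_t\|+a(F+X+\|\xi_t\|).
\end{aligned}$$
Therefore
$$\Phi_{t+1}\le(1-a+\kappa a)F+\Big(1-b+a+\frac a\kappa\Big)\kappa X+(2a+b)\nu E_t.$$

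The ratio $b/a$ lies in $[c/\gamma,C/\gamma]$. Take $\gamma$ small enough that $c/\gamma\ge2+1/\kappa$. Then take $\zeta$ and $s_0$ such that $(2+C/\gamma)\nu\le1/4$. Since $\kappa\le1/8$,
$$\Phi_{t+1}\le(1-\tfrac34a)\Phi_t+\tfrac14aE_t\le E_{t+1}.$$
This completes the induction.

For $t\ge s_2$, both $\|x_t-x_*\|$ and $\|y_t-y_*\|$ are $O(E_t)$, and $E_t\le Ee^{-\gamma^2(\sqrt t-\sqrt{s_2})}$. Since $\sqrt{s_2}-\sqrt s=O(1)$, this proves (10) for all $t\ge s$.

The gap is Lipschitz and vanishes at the equilibrium. The rounds from $s_2$ onward therefore contribute $O(E\sqrt s)$ to the sum in (11). The earlier rounds contribute at most $2(s_2-s)$. Both amounts are $O(\varepsilon\sqrt s)$ by (14). □

**Proof of Theorem 3.** We construct a plan that succeeds in every sufficiently late stage, and then show that any endless steering phase converges.

Apply Lemma 3 to each of the finitely many equilibria, with common values of $H$ and $s_0$. For each equilibrium choose a rational $\hat x\in\Delta(I)$ within $\min(\rho,1/(8H))$ of $x_*$. Choose these points close enough that each $x_*$ is strictly nearer to its own $\hat x$ than to any other. Take $Q\ge4$ large enough that (10) implies (6) for each of the resulting controllers. At $t=s$, test (6) holds automatically because its left side is less than $4$. This defines a plan.

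Suppose that every steering phase ends. By Lemma 2, this plan is used in arbitrarily late stages $k$. While it is in use, each round raises the deficit by at most $g(x_t,r_t)$.

*Case 1: steering starts at a rich round.* Whichever controller is selected, (11) bounds the total rise by $4H\sqrt s$. For $k\ge4H$, the deficit stays nonpositive.

*Case 2: steering starts at a quiet round.* By Lemma 2 and compactness, the distance from $(z_s,y_s)$ to the set of equilibria tends to zero as $k$ grows. For large $k$, the controller of the nearby equilibrium is selected, and $H\varepsilon\le1/4$. By (11), the deficit stays at most $3\sqrt s/4$.

In both cases, for large $k$, the safety rule never applies, $x_t$ stays in the simplex, and (6) always holds. This is a contradiction, so some steering phase is endless.

In that phase, whichever plan it uses, (6) shows that $x_t$ converges to some $x_*$ with $\|x_t-x_*\|=e^{-\Omega(\sqrt t)}$. Let $J$ be the set of pure best responses to $x_*$. By (7) and Lemma 1(c), for all large $t$ and all $t'\ge2t$,
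$$\|y_{t'}-P_J(y_t)\|\le\|B\|\sum_{\tau\ge t}\eta_\tau\|x_\tau-x_*\|=e^{-\Omega(\sqrt t)}.$$
Hence $y_t$ is Cauchy, its limit $y_*$ lies in $\Delta(J)$, and $\|y_t-y_*\|=e^{-\Omega(\sqrt t)}$. Finally, (6) gives $g(x_*,Ay_*)=0$. So $(x_*,y_*)$ is a Nash equilibrium. □

## 5 Analysis of Examples

The examples here are worked by hand. We report no simulations.

**Problem Games.** Bowling observed that both GIGA and GIGA-WoLF fail to converge in self-play in Shapley's game,
$$A=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix},\qquad B=\begin{pmatrix}0&0&1\\1&0&0\\0&1&0\end{pmatrix}.$$
Here $B^\top w=(w_2,w_3,w_1)$. If the second coordinate of $x^\circ$ is the largest, late resets end at $y^\circ=(1,0,0)$. Along the ray
$$w=(1,0,1)+\lambda(\tfrac13,\tfrac13,\tfrac13),$$
the vector $y^\circ+B^\top w$ has equal coordinates, so its projection is uniform. This ray lies in $\mathcal S$. Steering along it puts GIGA exactly at the uniform strategy, and holding the uniform strategy keeps both players at equilibrium.

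**Three Players.** Theorem 2 cannot hold for one learner facing two GIGA opponents. Let those opponents play Matching Pennies with each other, with rewards that ignore the learner. Let $(\alpha,\beta)$ be the deviations of their probabilities of Heads from $1/2$. Every equilibrium has $\alpha=\beta=0$.

One update maps $(\alpha,\beta)$ to $(\alpha+2\eta_t\beta,\ \beta-2\eta_t\alpha)$, clipped to $[-\frac12,\frac12]^2$. A nonzero point is never mapped to zero. Near zero there is no clipping, and the norm does not decrease. So from any nonzero start, play cannot converge to an equilibrium, whatever the learner does.

**Summary.** The class of games in Theorem 2 cannot be enlarged to all three-player games. The results also have four other limits.

- We give no explicit bound on the time at which the search ends. No bound can be independent of the game, because scaling down $B$ slows GIGA arbitrarily. Computing a two-player equilibrium is also PPAD-complete (Chen et al., 2009).
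- Both algorithms use exact reward vectors, and Reset-and-Steer relies on exact real arithmetic.
- For Reset-and-Steer, the $O(\sqrt T)$ regret bound holds in expectation. The bound on every realization is larger by a factor that may tend to infinity arbitrarily slowly.
- Like Bowling's convergence theorem, ours concern play against GIGA. We make no claim about self-play.

## 6 Conclusion

A single learner with regret of optimal order can bring an unmodified GIGA opponent to a Nash equilibrium in every two-player game, observing only its own reward vectors. When the opponent's schedule is known, the equilibrium is reached exactly in finite time. In nondegenerate games, a deterministic learner obtains convergence without knowing the step sizes, and its regret bound holds on every reward sequence. It remains open whether that deterministic guarantee extends to degenerate games, and whether either result survives when the players observe only sampled actions.
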